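\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Optimal Phase-Range Scaling in Programmable Photonics:\\
$N^2$ Phase Shifters for Typical Unitaries, $N^2+O(N^{3/2})$ for All}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf\small An $N$-mode interferometer with $N^2$ phase shifters needs phase shifts of order at least $1/\sqrt N$ to realize Haar-random unitaries. The 3-MZI mesh attains this order in the mean, but misses it by a factor $\sqrt{\log N}$ in the root mean square and by a factor $\sqrt N$ in the tuning range. We close both gaps, up to constants, for lossless circuits with unrestricted fixed mixers. With probability tending to one as $N\to\infty$, a circuit with exactly $N^2$ phase shifters and Haar-random mixers realizes all but a fraction $e^{-cN^2}$ of unitaries exactly, with every phase at most $C/\sqrt N$ in magnitude. Adding $O(N^{3/2})$ phase shifters of the same range gives a circuit that realizes every unitary. The constants are absolute but not optimized, and we prove that the phase settings exist without giving an efficient way to find them.}

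\rule{\linewidth}{0.5pt}

Programmable multiport interferometers perform the linear algebra in optical neural networks and photonic quantum processors. A unitary on $N$ modes has $N^2$ real parameters, so a universal device needs at least $N^2$ phase shifters. The standard meshes of Mach-Zehnder interferometers (MZIs) meet this count \cite{reck,clements}. The cost of a device also depends on how far each phase shifter is driven. The mean phase sets the heater power, the root-mean-square phase sets the error from phase-dependent loss, and the largest phase sets the length or voltage of the modulators.

Hamerly, Basani, Sludds, Vadlamani and Englund \cite{hamerly} showed by an entropy argument that, with $N^2$ phase shifters and Haar-random targets, all three quantities are at least of order $1/\sqrt N$. They also showed that the 3-MZI mesh \cite{3mzi} has a mean phase of this order. However, its root-mean-square phase is of order $\sqrt{\log N/N}$ and its largest phase is $\pi$. Fldzhyan, Straupe and Saygin \cite{fldzhyan} recently emphasized the last gap. They obtained a shrinking phase range for dense random targets by encoding an attenuated copy of the target as the deviation from a reference matrix, which must then be subtracted. Designs with dense fixed mixers have been studied with the aim of reducing depth and sensitivity to errors \cite{saygin,girouard}, using phase shifters of full range. These works leave open whether a circuit can have the minimal number of phase shifters and the minimal order of tuning range at once.

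Here we show that it can, for all but an exponentially small fraction of targets, and that random mixers suffice. First, we expand the output distribution of a randomly programmed circuit in harmonics on $U(N)$, as in the theory of random rotations and reflections \cite{rosenthal,porod}. The usual next step would be to prove that this distribution is nearly uniform, but at range $C/\sqrt N$ it is not. Second, we get around this by treating the range as a complex variable. The low-harmonic part of the distribution is nearly uniform at a larger range, and analyticity prevents it from becoming too small, at any target, as the range is reduced. The high harmonics are too weak to cancel it. Finally, we reach the remaining targets by appending $O(\log N)$ two-state switches, which increase the number of phase shifters by a fraction $O(1/\sqrt N)$.

\section{Phase Range at the Minimal Component Count}

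Sec.~\ref{sec:def} fixes the model and figures of merit, following Ref.~\cite{hamerly}. Sec.~\ref{sec:res} states the results.

\subsection{Definitions}\label{sec:def}

{\it 1.\ Circuits---}A circuit with $n$ phase shifters has the transfer matrix
\[
U_nD(\psi_n)\cdots U_1D(\psi_1)U_0,\qquad D(\psi)=\mathrm{diag}(e^{i\psi},1,\dots,1),
\]
where the mixers $U_m\in U(N)$ are fixed. There are no auxiliary modes and no loss. Put $v_m=(U_{m-1}\cdots U_0)^\dagger e_1$ and $P_m=v_mv_m^\dagger$. Up to the fixed left factor $U_n\cdots U_0$, which affects none of our statements, the transfer matrix is
\begin{equation}\label{eq:U}
U(\psi)=e^{i\psi_nP_n}\cdots e^{i\psi_1P_1}.
\end{equation}
Every sequence of unit vectors $v_m$ arises from some choice of mixers. A {\it random circuit} has independent Haar-random mixers, so that its $v_m$ are independent and uniform on the sphere.

{\it 2.\ Targets---}Let $\mu$ be the Haar probability measure on $U(N)$. The set of targets reachable with range $r$ is
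\[
\cR(r)=\{U(\psi):\ \psi\in[-r,r]^n\}.
\]
Targets must be realized exactly, including the global phase.

{\it 3.\ Phase Moments---}Suppose each target $V$ in a set $\mathcal S$ is measurably assigned a setting $\psi(V)$ that realizes it. Then $\langle\psi\rangle_p^p$ is the Haar average over $\mathcal S$ of $n^{-1}\sum_m|\psi_m(V)|^p$, and $\langle\psi\rangle_\infty=\sup_{m,V}|\psi_m(V)|$. Thus $\langle\psi\rangle_1\le\langle\psi\rangle_2\le\langle\psi\rangle_\infty$.

The letters $C,c$ denote positive absolute constants that may change from line to line. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\subsection{Results}\label{sec:res}

\begin{theorem}\label{thm:main}
There are constants $C,c>0$ such that, with probability tending to one as $N\to\infty$, a random circuit with exactly $N^2$ phase shifters satisfies
\[
\mu\bigl(\cR(C/\sqrt N)\bigr)\ge 1-e^{-cN^2}.
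\]
\end{theorem}

\begin{theorem}\label{thm:all}
There is a constant $C$ such that, for every $N$, some circuit with at most $N^2+CN^{3/2}$ phase shifters satisfies $\cR(C/\sqrt N)=U(N)$.
\end{theorem}

In both cases all three moments are at most $C/\sqrt N$ on the targets reached. Table~\ref{tab} compares this with earlier results. The bound of Ref.~\cite{hamerly} is stated for $n=N^2$ and the full Haar distribution. The following routine variant, proved in Appendix~\ref{app:lower}, confirms that the order $1/\sqrt N$ is optimal in the settings of both theorems.

\begin{proposition}\label{prop:lower}
For any circuit with $n\le2N^2$ phase shifters, programmed on a set of targets with $\mu(\mathcal S)\ge1/2$, we have $\langle\psi\rangle_1\ge c/\sqrt N$.
\end{proposition}

\begin{table}[t]
\centering\small
\begin{tabular}{l|cc|ccc}
\hline\hline
& Phase shifters & Targets missed & $\langle\psi\rangle_1$ & $\langle\psi\rangle_2$ & $\langle\psi\rangle_\infty$\\ \hline
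Lower bound \cite{hamerly} & $N^2$ & none & $0.98/\sqrt N$ & $1.28/\sqrt N$ & $2.65/\sqrt N$\\
MZI mesh \cite{hamerly} & $N^2$ & none & $\pi/4$ & $\pi/\sqrt6$ & $\pi$\\
3-MZI mesh \cite{hamerly} & $N^2$ & none & $3.01/\sqrt N$ & $2\sqrt{\log N/N}$ & $\pi$\\ \hline
Theorem~\ref{thm:main} & $N^2$ & $\le e^{-cN^2}$ & $\Theta(1/\sqrt N)$ & $\Theta(1/\sqrt N)$ & $\Theta(1/\sqrt N)$\\
Theorem~\ref{thm:all} & $N^2+O(N^{3/2})$ & none & $\Theta(1/\sqrt N)$ & $\Theta(1/\sqrt N)$ & $\Theta(1/\sqrt N)$\\
\hline\hline
\end{tabular}
\caption{Phase moments at large $N$. For Theorem~\ref{thm:main} they are taken over the targets reached. The gain is in the scaling of the last two columns; we do not improve the 3-MZI constant $3.01$.}
\label{tab}
\end{table}

\section{Harmonics of a Random Circuit}

From here through Sec.~\ref{sec:all}, $n=N^2$ and $N$ is large. This section expresses the size of each harmonic through a damping factor and a multiplicity (Sec.~\ref{sec:gen}), and then bounds the two in turn (Secs.~\ref{sec:damp}--\ref{sec:count}).

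\subsection{General Theory}\label{sec:gen}

The irreducible representations $\rho_\lambda$ of $U(N)$ are labeled by integers $\lambda_1\ge\dots\ge\lambda_N$. With $\ell_j=\lambda_j+N-j$, the dimension and Casimir eigenvalue are
\[
d_\lambda=\frac{\prod_{i<j}(\ell_i-\ell_j)}{\prod_{j<N}j!},\qquad
\kappa_\lambda=\sum_j\lambda_j^2+\sum_{i<j}(\lambda_i-\lambda_j).
\]
For Hermitian $H$, define $H^{(\lambda)}$ by $\rho_\lambda(e^{itH})=e^{itH^{(\lambda)}}$. If $\{H_k\}$ is a Frobenius-orthonormal basis of the Hermitian matrices, then $\sum_k(H_k^{(\lambda)})^2=\kappa_\lambda I$.

For a rank-one projector $P$, the eigenvalues of $P^{(\lambda)}$ are integers that do not depend on $P$. Let $w$ be one of them, chosen uniformly with multiplicity. Write $\langle\cdot\rangle_\lambda$ for the average over $w$, and call $s_\lambda=\langle w^2\rangle_\lambda^{1/2}$ the {\it frequency} of $\lambda$. A uniformly random $P$ satisfies $\E[P\otimes P]=(I\otimes I+\sum_kH_k\otimes H_k)/(N(N+1))$. Hence
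\begin{equation}\label{eq:s}
s_\lambda^2=\frac{\kappa_\lambda+(\sum_j\lambda_j)^2}{N(N+1)},\qquad\text{so that}\qquad
\frac{\kappa_\lambda}{2N^2}\le s_\lambda^2\le\frac{\kappa_\lambda}{N}.
\end{equation}

Now draw $\psi$ uniformly from $[-r,r]^n$, and let $\sinc x=\sin(x)/x$. The average of $\rho_\lambda(U(\psi))$ over $\psi$ is $A_\lambda(r)$, and the $\lambda$-th harmonic of the distribution of $U(\psi)$ is $g_\lambda(r,\cdot)$, where
\[
A_\lambda(z)=\sinc(zP_n^{(\lambda)})\cdots\sinc(zP_1^{(\lambda)}),\qquad
g_\lambda(z,V)=d_\lambda\tr\bigl[\rho_\lambda(V)^\dagger A_\lambda(z)\bigr].
\]
These are entire functions of $z$, and $g_0=1$. For each $z$, different harmonics are orthogonal in $L^2(\mu)$, with $\|g_\lambda\|_2^2=d_\lambda\|A_\lambda\|_F^2$ and $\|g_\lambda\|_\infty\le d_\lambda^{3/2}\|A_\lambda\|_F$.

Define the damping factor
\[
\eta_\lambda(z)=\bigl\langle|\sinc(zw)|^2\bigr\rangle_\lambda .
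\]
By Schur's lemma, each factor $S$ of $A_\lambda(z)$ satisfies $\E[S^\dagger S]=\eta_\lambda(z)I$, where $\E$ averages over the random circuit. The factors are independent, so $\E\|A_\lambda(z)\|_F^2=d_\lambda\eta_\lambda(z)^n$. Therefore, for all complex $z$,
\begin{equation}\label{eq:mom}
\E\|g_\lambda(z,\cdot)\|_2^2=d_\lambda^2\,\eta_\lambda(z)^n,\qquad
\E\|g_\lambda(z,\cdot)\|_\infty\le d_\lambda^2\,\eta_\lambda(z)^{n/2}.
\end{equation}

\subsection{Damping per Phase Shifter}\label{sec:damp}

The distribution of $w$ is log-concave. Appendix~\ref{app:w} proves this and deduces that, for $\lambda\ne0$ and $s=s_\lambda$,
\begin{align}
&\Pr(w=k)\le C/s\qquad\text{if }|k|\le s/2,\label{eq:w1}\\
&\Bigl\langle w^4\exp\Bigl(\frac{|w|}{8(1+s)}\Bigr)\Bigr\rangle_\lambda\le Cs^2(1+s)^2.\label{eq:w2}
\end{align}

\begin{lemma}\label{lem:damp}
There is a constant $a\in(0,1)$ such that, for every $\lambda$, with $s=s_\lambda$:
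\begin{enumerate}
\item[(a)] If $0<r\le1$, then $\eta_\lambda(r)\le e^{-c\min(1,\,r^2s^2)}$, and $\eta_\lambda(r)\le C/(rs)$ for $\lambda\neq0$.
\item[(b)] If $|z|(1+s)\le16a$ and $|\arg z|\le\pi/6$, then $\eta_\lambda(z)\le e^{-|z|^2s^2/12}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\lambda\neq0$. (a) Let $Y=r^2w^2$ and $y=\langle Y\rangle_\lambda=r^2s^2$. Since $r\le1$, Eq.~\eqref{eq:w2} gives $\langle Y(1+Y)\rangle_\lambda\le Cy(1+y)$. By Cauchy-Schwarz,
\[
\Bigl\langle\frac{Y}{1+Y}\Bigr\rangle_\lambda\ge\frac{y^2}{\langle Y(1+Y)\rangle_\lambda}\ge\frac{cy}{1+y}.
\]
The first bound follows because $1-\sinc^2x\ge cx^2/(1+x^2)$. For the second, use $\sinc^2x\le2/(1+x^2)$, split at $|w|=s/2$, and apply Eq.~\eqref{eq:w1}:
\[
\eta_\lambda(r)\le\frac Cs\sum_{k\in\mathbb Z}\frac{2}{1+r^2k^2}+\frac{2}{1+r^2s^2/4}\le\frac{C}{rs}.
\]
(b) The power series of $\sinc$ gives $|\sinc u|^2\le1-\tfrac13\mathrm{Re}(u^2)+C|u|^4e^{2|u|}$. In the sector, $\mathrm{Re}(z^2)\ge|z|^2/2$. If $a\le1/256$, Eq.~\eqref{eq:w2} bounds the remainder, and
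\[
\eta_\lambda(z)\le1-\tfrac16|z|^2s^2+C(16a)^2|z|^2s^2 .
\]
Choose $a$ small enough that $C(16a)^2\le1/12$.
\end{proof}

\subsection{Counting Harmonics}\label{sec:count}

\begin{lemma}\label{lem:count}
For all $t\ge1$ and $L\ge1$,
\[
\text{(a)}\ \ \sum_\lambda d_\lambda^2\,e^{-4tNs_\lambda^2}\le\exp(8ne^{-t}),\qquad\quad
\text{(b)}\ \sum_{s_\lambda\le L\sqrt N}d_\lambda^2\le(CL)^n .
\]
\end{lemma}

\begin{proof}
(a) Let $q=\lambda_{\lceil N/2\rceil}$ be the median of $\lambda$, and let $k=\sum_j|\lambda_j-q|$. At least half of the $\lambda_j$ have $|\lambda_j|\ge|q|$. Also $\sum_j|\lambda_j-\lambda_i|\ge k$ for every $i$. Hence $\kappa_\lambda\ge\frac N2(|q|+k)$, and Eq.~\eqref{eq:s} gives $4Ns_\lambda^2\ge|q|+k$.

The matrix elements of $\det(V)^{-q}\rho_\lambda(V)$ are homogeneous polynomials of degree $k$ in the $2n$ variables $V_{ij},\overline{V_{ij}}$. Matrix elements of irreducible representations are linearly independent, so the sum of $d_\lambda^2$ at fixed $(q,k)$ is at most $\binom{2n+k-1}{k}$. With $x=e^{-t}$, the sum in (a) is at most
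\[
\sum_{q\in\mathbb Z}x^{|q|}\sum_{k\ge0}\binom{2n+k-1}{k}x^k\le(1-x)^{-2n-2}\le e^{8nx}.
\]
(b) Here $\sum_j\lambda_j^2\le\kappa_\lambda\le2L^2N^3$. So there are at most $(4LN^{3/2})^N\le C^nL^N$ labels. For each of them, $\sum_{i<j}(\ell_i-\ell_j)\le N\sum_j|\lambda_j|+N^3/6\le2LN^3$. By the AM-GM inequality, the numerator of $d_\lambda$ is at most $(8LN)^{N(N-1)/2}$. Since $j!\ge(j/e)^j$, the denominator is at least $(cN)^{N(N-1)/2}$. Thus $d_\lambda^2\le(CL)^{n-N}$, and (b) follows.
\end{proof}

\section{Reaching the Optimal Scaling with $N^2$ Phase Shifters}

Let $r_0=R/\sqrt N$, where $R$ is a large constant that is fixed before $N\to\infty$. At this range the distribution of $U(\psi)$ is far from uniform: its mean over $\psi$ and the circuit is $[1-(1-\sinc r_0)/N]^nI\to e^{-R^2/6}I$, whereas the Haar mean is zero. We therefore compare the distribution with its own low-harmonic part,
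\begin{equation}\label{eq:F}
F(z,V)=\sum_{r_0s_\lambda\le a}g_\lambda(z,V).
\end{equation}
We show that $F$ cannot be very small at any target (Sec.~\ref{sec:low}). After a slight smoothing, the remaining harmonics are smaller still (Sec.~\ref{sec:high}). The smoothing can then be absorbed into the phase settings (Sec.~\ref{sec:exact}).

\subsection{Low Harmonics}\label{sec:low}

This is the main step. The idea of combining second moments at complex parameters with potential theory appears in the work of Eldar and Mehraban on random permanents \cite{eldar}; see also Ref.~\cite{barvinok}. Here the complex parameter is the tuning range, and the frequency cutoff changes with it.

\begin{proposition}\label{prop:low}
Let $\delta>0$. If $R$ is large enough in terms of $\delta$, then with probability tending to one,
\[
\frac1{r_0}\int_{r_0}^{2r_0}|F(r,V)|\,dr\ge e^{-\delta n}\qquad\text{for every }V\in U(N).
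\]
\end{proposition}

\begin{proof}
{\it 1.\ Scales---}Let $R_j=2^jR$ and $r_j=R_j/\sqrt N$ for $0\le j\le J$, where $J$ is the first index with $R_J\ge\log N$. For large $N$ we have $2^J\le2\log N$ and $r_J\le a$. Set
\[
\Lambda_j=\{\lambda:r_js_\lambda\le a\},\qquad F_j=\sum_{\lambda\in\Lambda_j}g_\lambda .
\]
These sums are finite, and $F_0=F$.

Let $\Omega$ be the open $\frac18$-neighborhood of $[1,4]$ in $\mathbb C$. Every disc of radius $\frac18$ centered in $\Omega$ lies in the sector $\Sigma=\{\frac12<|z|<8,\ |\arg z|<\pi/6\}$. For $\lambda\in\Lambda_j$ and $z\in r_j\Sigma$, Lemma~\ref{lem:damp}(b) gives $\eta_\lambda(z)\le e^{-r_j^2s_\lambda^2/48}$. Let $M_{\lambda,j}$ be the supremum of $|g_\lambda(z,V)|$ over $z\in r_j\Omega$ and $V\in U(N)$. By the mean-value property and Eq.~\eqref{eq:mom},
\begin{equation}\label{eq:M}
\E M_{\lambda,j}\le\frac{64}{\pi r_j^2}\int_{r_j\Sigma}\E\|g_\lambda(z,\cdot)\|_\infty\,d^2z\le Cd_\lambda^2\,e^{-nr_j^2s_\lambda^2/96}.
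\end{equation}

{\it 2.\ Uniform bounds---}Define
\[
X_j=\sum_{\lambda\in\Lambda_j\setminus\{0\}}M_{\lambda,j}\quad(j\le J),\qquad
Y_j=\sum_{\lambda\in\Lambda_j\setminus\Lambda_{j+1}}M_{\lambda,j}\quad(j<J).
\]
Put $\epsilon_j=8e^{-R_j^2/768}$ and $b=a^2/2304$, and take $R$ large enough that $\epsilon_0\le b$. Lemma~\ref{lem:count}(a) with $t=R_j^2/768$ gives
\[
\sum_\lambda d_\lambda^2\,e^{-nr_j^2s_\lambda^2/192}\le e^{\epsilon_jn}.
\]
Hence $\E X_j\le C(e^{\epsilon_jn}-1)$. Every term of $Y_j$ has $r_js_\lambda>a/2$, so splitting the exponent in Eq.~\eqref{eq:M} in half gives $\E Y_j\le Ce^{-3bn+\epsilon_jn}\le Ce^{-2bn}$. Note also that $\epsilon_Jn\to0$.

Let $\beta_j=\epsilon_jn+N$. By Markov's inequality and a union bound over $j$, with probability tending to one,
\begin{equation}\label{eq:event}
X_J\le\tfrac12,\qquad 1+X_j\le e^{\beta_j},\qquad Y_j\le e^{-bn}\qquad(0\le j<J).
\end{equation}
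Fix a circuit with these properties and an arbitrary target $V$. The rest of the proof is deterministic.

{\it 3.\ Halving the range---}Let $f$ be holomorphic on $\Omega$, with $|f|\le1$ on $\Omega$ and $|f|\le m\le1$ on $[1,2]$. The two-constant theorem \cite[Sec.~4.3]{ransford} states that $|f(z)|\le m^{\omega(z)}$, where $\omega(z)$ is the harmonic measure of $[1,2]$ in $\Omega\setminus[1,2]$. This function is positive and tends to one at the slit, so on $(2,4]$ it is at least some absolute constant $\omega\in(0,1)$. Rescaling, any holomorphic $f$ bounded on $\Omega$ by $B\ge1$ satisfies
\begin{equation}\label{eq:two}
\max_{[2,4]}|f|\le B\Bigl(\max_{[1,2]}|f|\Bigr)^\omega .
\end{equation}

Let $m_j$ be the maximum of $|F_j(r,V)|$ over $r\in[r_j,2r_j]$. Since $g_0=1$, Eq.~\eqref{eq:event} gives $m_J\ge\frac12$. On $r_j\Omega$ it also gives $|F_j|\le e^{\beta_j}$ and $|F_j-F_{j+1}|\le e^{-bn}$. Applying Eq.~\eqref{eq:two} to $f(z)=F_j(r_jz,V)$, we obtain
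\begin{equation}\label{eq:rec}
m_{j+1}-e^{-bn}\le e^{\beta_j}m_j^\omega .
\end{equation}
Define $\Delta_J=1$ and $\Delta_j=(\Delta_{j+1}+\beta_j+1)/\omega$. The largest of these numbers is
\[
\Delta_0=\omega^{-J}+\sum_{j<J}\omega^{-j-1}(\beta_j+1)\le n\sum_{j\ge0}\omega^{-j-1}\epsilon_j+N(\log N)^C .
\]
The $\epsilon_j$ decay doubly exponentially in $j$, so the last series converges, and it tends to zero as $R\to\infty$. We can therefore take $R$ so large that $\Delta_0\le\frac14\min(b,\delta)\,n$ for large $N$. Then $e^{-bn}\le\frac12e^{-\Delta_j}$ for every $j$. Downward induction in Eq.~\eqref{eq:rec} now gives $m_j\ge e^{-\Delta_j}$ for all $j$.

{\it 4.\ From maximum to mean---}Since $\beta_0\le\Delta_0$, Cauchy's estimate gives $|\partial_rF|\le8e^{\Delta_0}/r_0$ on $[r_0,2r_0]$. So $|F|\ge\frac12e^{-\Delta_0}$ on a subinterval of length $r_0e^{-2\Delta_0}/16$. The mean of $|F|$ is therefore at least $e^{-3\Delta_0}/32$, which exceeds $e^{-\delta n}$ for large $N$.
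\end{proof}

\subsection{High Harmonics}\label{sec:high}

At high frequency $s$, the count in Lemma~\ref{lem:count}(b) grows as $s^{N^2}$, while each phase shifter supplies one factor $1/s$. With exactly $N^2$ phase shifters these powers cancel, so our bound is the same for every octave and a cutoff is needed.

Let $W$ be a random unitary, independent of everything else, whose density is the heat kernel $\sum_\lambda d_\lambda e^{-\tau\kappa_\lambda}\tr\rho_\lambda$ at time $\tau=e^{-10n}$. Then $\E\rho_\lambda(W)=e^{-\tau\kappa_\lambda}I$. In particular,
\begin{equation}\label{eq:W}
\E\|W-I\|_F^2=2N(1-e^{-\tau N})\le2n\tau .
\end{equation}
For a fixed circuit and $\psi$ uniform on $[-r,r]^n$, the matrix $U(\psi)W$ has the smooth density
\[
f_r=\sum_\lambda e^{-\tau\kappa_\lambda}g_\lambda(r,\cdot).
\]

\begin{proposition}\label{prop:high}
There is an absolute constant $\gamma\in(0,\frac18]$ such that, for every sufficiently large fixed $R$ and all large $N$,
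\[
\E\|f_r-F(r,\cdot)\|_2\le e^{-\gamma n}\qquad\text{for all }r\in[r_0,2r_0].
\]
\end{proposition}

\begin{proof}
Orthogonality and Eq.~\eqref{eq:mom} give
\[
\E\|f_r-F\|_2^2=\sum_{r_0s_\lambda\le a}(1-e^{-\tau\kappa_\lambda})^2d_\lambda^2\,\eta_\lambda(r)^n+\sum_{r_0s_\lambda>a}e^{-2\tau\kappa_\lambda}d_\lambda^2\,\eta_\lambda(r)^n .
\]
By Lemma~\ref{lem:damp}(a), there is an absolute $\gamma\in(0,\frac18]$ with $\eta_\lambda(r)\le e^{-8\gamma}$ whenever $r_0s_\lambda>a$. Let $K\ge1$ be an absolute constant, chosen in the next paragraph, and assume $R\ge2K$.

First consider the octave $2^iK<r_0s_\lambda\le2^{i+1}K$, where $i\ge0$. Here $s_\lambda\le2^i\sqrt N$, so Lemmas~\ref{lem:damp}(a) and \ref{lem:count}(b) bound its sum of $d_\lambda^2\eta_\lambda(r)^n$ by
\[
(C2^i)^n\Bigl(\frac{C}{2^iK}\Bigr)^n .
\]
Choose $K$ so that this is at most $e^{-n}$. In this octave $\kappa_\lambda\ge s_\lambda^2\ge4^i$. All octaves together thus contribute at most $e^{-n}\sum_ie^{-2\tau4^i}\le Cne^{-n}$.

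For the remaining labels, Lemma~\ref{lem:count}(a) with $t=R$ gives
\[
\sum_{r_0s_\lambda\le K}d_\lambda^2\le\exp\bigl[n(4K^2/R+8e^{-R})\bigr]\le e^{4\gamma n}
\]
once $R$ is large. So the labels with $a<r_0s_\lambda\le K$ contribute at most $e^{-4\gamma n}$. Those with $r_0s_\lambda\le a$ have $\kappa_\lambda\le2N^3$, and contribute at most $(2N^3\tau)^2e^{4\gamma n}$. The total is below $e^{-2\gamma n}$ for large $N$, and Jensen's inequality completes the proof.
\end{proof}

\subsection{Exact Realization}\label{sec:exact}

Let $\cG$ be the closed set of targets $V$ such that every unitary within Frobenius distance $e^{-3n}$ of $V$ lies in $\cR(3r_0)$. Let $\cH$ be its complement. The small margin in this definition will be used in Sec.~\ref{sec:all}.

\begin{lemma}\label{lem:inv}
For large $N$ and $r\in[r_0,2r_0]$, we have $\E\int_{\cH}f_r\,d\mu\le e^{-n/2}$.
\end{lemma}

\begin{proof}
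The left side is the probability, over the circuit, $\psi$ and $W$, that $U(\psi)W\notin\cG$. Differentiating Eq.~\eqref{eq:U} gives
\[
\partial_mU=iUQ_m,\qquad Q_m=B_m^\dagger P_mB_m,\qquad B_m=e^{i\psi_{m-1}P_{m-1}}\cdots e^{i\psi_1P_1}.
\]
For fixed $\psi$, the vector $B_m^\dagger v_m$ is uniform conditionally on $v_1,\dots,v_{m-1}$. So the $Q_m$ are independent uniform rank-one projectors. The Jacobian $\cJ(\psi):x\mapsto\sum_mx_mQ_m$ maps $\mathbb R^n$ to the $n$-dimensional space of Hermitian matrices.

We bound its least singular value by the standard reduction to distances between columns (see, e.g., Ref.~\cite{rv}). Let $\sigma=e^{-n}$. If the least singular value is below $\sigma$, then some $Q_m$ is within $N\sigma$ of the span of the others. In that case $|\tr(ZQ_m)|\le N\sigma$, where $Z$ is a unit Hermitian normal to this span, chosen independently of $Q_m$.

Write $Q_m=\xi\xi^\dagger/|\xi|^2$ with $\xi$ a standard complex Gaussian vector. The variable $\xi^\dagger Z\xi$ is a linear combination of independent unit exponentials, with one coefficient of magnitude at least $N^{-1/2}$. Its density is therefore at most $\sqrt N$. The event $|\xi|^2\le2N$ has probability at least $\frac12$ and is independent of $Q_m$, so
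\[
\Pr\bigl(|\tr(ZQ_m)|\le N\sigma\bigr)\le2\Pr\bigl(|\xi^\dagger Z\xi|\le2N^2\sigma\bigr)\le8N^{5/2}\sigma .
\]
Thus $\|\cJ(\psi)^{-1}\|\le1/\sigma$, except with probability $8N^{9/2}e^{-n}$.

Suppose this bound holds. For any other setting $\phi$ we have $\|B_m(\phi)-B_m(\psi)\|\le N|\phi-\psi|$, and hence $\|\cJ(\phi)-\cJ(\psi)\|\le2n|\phi-\psi|$. So $\|\cJ^{-1}\|\le2/\sigma$ on the Euclidean ball of radius $\sigma/(4n)$ about $\psi$. This ball lies in $[-3r_0,3r_0]^n$.

Any unitary within Frobenius distance $2e^{-3n}$ of $U(\psi)$ has the form $U(\psi)e^{iH}$, with $\|H\|_F\le\pi e^{-3n}<\sigma^2/(8n)$. The solution of
\[
\dot\phi=\cJ(\phi)^{-1}H,\qquad\phi(0)=\psi,
\]
has speed less than $\sigma/(4n)$, so it stays in the ball for $0\le t\le1$. Along it $\dot U=iUH$, which gives $U(\phi(1))=U(\psi)e^{iH}$. Consequently $U(\psi)W\in\cG$ whenever $\|W-I\|_F\le e^{-3n}$. By Eq.~\eqref{eq:W}, this last condition fails with probability at most $2ne^{-4n}$. The two failure probabilities sum to less than $e^{-n/2}$.
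\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=\gamma/3$, and fix $R$ large enough for Propositions~\ref{prop:low} and \ref{prop:high}. This is possible because $\gamma$ does not depend on $R$. Since $|F|\le f_r+|f_r-F|$, Proposition~\ref{prop:high} and Lemma~\ref{lem:inv} give
\[
\E\int_{\cH}\Bigl(\frac1{r_0}\int_{r_0}^{2r_0}|F(r,V)|\,dr\Bigr)d\mu(V)\le2e^{-\gamma n}.
\]
By Markov's inequality, the double integral is at most $e^{-2\gamma n/3}$ with probability tending to one. By Proposition~\ref{prop:low}, it is at least $\mu(\cH)e^{-\gamma n/3}$ with probability tending to one. When both hold,
\begin{equation}\label{eq:hole}
\mu(\cH)\le e^{-\gamma n/3}.
\end{equation}
As $\cG\subset\cR(3r_0)$, the theorem follows with $C=3R$ and $c=\gamma/3$.
\end{proof}

\section{Reaching Every Target}\label{sec:all}

To remove the exceptional set, we append switches that apply either the identity or one fixed unitary. Each switch replaces the set of missed targets by its intersection with a translate. This is the doubling method of Erd\H{o}s and R\'enyi \cite{er}. To save phase shifters, we take successive translations closer and closer to the identity.

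We use the standard volume estimate
\begin{equation}\label{eq:ball}
\mu\{T:\|T-I\|\le\varrho\}\ge(1+2\pi/\varrho)^{-n}.
\end{equation}
Indeed, the Hermitian matrices of norm at most $\pi$ have a $\varrho$-net of at most $(1+2\pi/\varrho)^n$ points, and $H\mapsto e^{iH}$ maps them onto $U(N)$ without increasing distances.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For bounded $N$, use a standard mesh \cite{reck,clements} and enlarge $C$. For large $N$, start from a circuit satisfying Eq.~\eqref{eq:hole}, and set
\[
\cH_0=\cH,\qquad u_j=\frac\gamma3\Bigl(\frac32\Bigr)^j,\qquad\varrho_j=\frac{2\pi}{e^{u_j/2}-1}.
\]
Suppose $\mu(\cH_j)\le e^{-u_jn}$, as holds for $j=0$. Invariance of $\mu$ gives $\int\mu(\cH_j\cap T\cH_j)\,d\mu(T)=\mu(\cH_j)^2$. By Eq.~\eqref{eq:ball}, the ball $\|T-I\|\le\varrho_j$ has measure at least $e^{-u_jn/2}$. It therefore contains some $T_j$ for which $\cH_{j+1}=\cH_j\cap T_j\cH_j$ satisfies
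\[
\mu(\cH_{j+1})\le e^{-2u_jn+u_jn/2}=e^{-u_{j+1}n}.
\]
Stop at the first $k$ with $u_k\ge4n$, so that $k=O(\log N)$. The complement of $\cH_k$ is the union of the sets $T\cG$, where $T=T_{k-1}^{x_{k-1}}\cdots T_0^{x_0}$ and each $x_j\in\{0,1\}$.

By Eq.~\eqref{eq:ball}, a Frobenius ball of radius $e^{-3n}$ has measure at least
\[
(1+2\pi\sqrt N e^{3n})^{-n}>e^{-4n^2}\ge\mu(\cH_k).
\]
So every target $V$ is within $e^{-3n}$ of one of the sets $T\cG$. By the definition of $\cG$, this means $V\in T\cR(3r_0)$.

It remains to build the switches. By the spectral theorem, $T_j$ is a product of $N$ factors $e^{i\theta P}$, with $P$ a rank-one projector and $|\theta|\le\pi\varrho_j/2$. Implement each factor by $\lceil|\theta|/(3r_0)\rceil$ consecutive phase shifters with projector $P$. Dividing each $\theta$ equally among them gives $T_j$, and setting them all to zero gives $I$. Both settings respect the range $3r_0$. Since $\sum_j\varrho_j$ converges, the number of added phase shifters is at most
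\[
Nk+\frac{\pi N}{6r_0}\sum_{j\ge0}\varrho_j=O(N\log N)+O(N^{3/2}).\qedhere
\]
\end{proof}

If the switches may use the full range $[-\pi,\pi]$, each needs only $N$ phase shifters, and they can stay at zero for all targets outside $\cH$. This gives a universal circuit with $N^2+O(N\log N)$ phase shifters and $\langle\psi\rangle_2^2\le9r_0^2+\pi^2\mu(\cH)=O(1/N)$.

\section{Conclusion}

The entropy bound of Ref.~\cite{hamerly} has the correct scaling in all three norms when the fixed mixers are unrestricted. The order $1/\sqrt N$ is attained with no redundant phase shifters for all but an exponentially small fraction of targets, and with a vanishing fraction of redundant ones for every target.

These results are asymptotic. The constant produced by the proof is large, so we claim no advantage over the 3-MZI mesh at present circuit sizes. The passive optics is also larger than in a mesh: a direct implementation uses $O(N)$ fixed two-mode elements per projector, or $O(N^3)$ in total.

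We have not determined the best constants, or whether a circuit with exactly $N^2$ phase shifters can reach every target at range $O(1/\sqrt N)$. It would also be useful to know whether the settings can be found efficiently, and whether structured mixers such as Fourier transforms can replace the random ones.

\appendix
\section*{Appendix}

\section{Distribution of $w$}\label{app:w}

This appendix proves Eqs.~(\ref{eq:w1}--\ref{eq:w2}). The law $p(k)=\Pr(w=k)$ is known to be a discrete B-spline \cite{olshanski}, and log-concavity of continuous B-splines is due to Curry and Schoenberg \cite{cs}. We include a short sign-counting proof for the discrete case.

{\it 1.\ Log-concavity---}The generating function $G(x)=\sum_kp(k)x^k$ is the normalized character of $\rho_\lambda$ at $\mathrm{diag}(x,1,\dots,1)$. The Weyl character formula gives (Ref.~\cite[Theorem 1.1]{gp}, after taking residues)
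\[
(x-1)^{N-1}G(x)=\sum_{j=1}^Nb_jx^{\ell_j},\qquad b_j=\frac{(N-1)!}{\prod_{i\ne j}(\ell_j-\ell_i)}.
\]
The $b_j$ alternate in sign. Multiply by $x-\alpha$, where $\alpha>0$. In order of increasing degree, the coefficients become
\[
-\alpha b_N,\ b_N,\ -\alpha b_{N-1},\ b_{N-1},\ \dots,\ -\alpha b_1,\ b_1,
\]
except that $b_j$ and $-\alpha b_{j-1}$ merge when $\ell_j+1=\ell_{j-1}$. These two have the same sign, so there are exactly $N$ sign changes.

Multiplying a nonzero Laurent polynomial by $x-1$ adds at least one sign change, as in the proof of Descartes' rule. Hence the coefficients $p(k-1)-\alpha p(k)$ of $(x-\alpha)G(x)$ change sign at most once. The first nonzero one is negative, so no positive coefficient precedes a negative one. This holds for every $\alpha>0$. It follows that the support of $p$ is an interval, on which $p(k-1)/p(k)$ is nondecreasing. That is, $p$ is log-concave.

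{\it 2.\ Proof of Eq.~\eqref{eq:w1}---}Suppose $p(k)>0$, and let $h=\lceil2/p(k)\rceil$. Since $p$ sums to one, one of $p(k+1),\dots,p(k+h)$ is at most $p(k)/2$, and likewise on the left of $k$. Log-concavity then gives $p(k\pm j)\le p(k)2^{-j/h}$ for $j\ge h$. Therefore
\[
\langle(w-k)^2\rangle_\lambda\le h^2+Cp(k)h^3\le C/p(k)^2 .
\]
By the triangle inequality, $s\le|k|+C/p(k)$, which proves the claim.

{\it 3.\ Proof of Eq.~\eqref{eq:w2}---}Let $\bar p(k)=\Pr(w\ge k)$. On the support of $p$, the ratio $\bar p(k)/p(k)=\sum_{j\ge0}p(k+j)/p(k)$ is nonincreasing, so $\bar p$ is also log-concave. Now let $h=\lceil2s\rceil\le2(1+s)$. Chebyshev's inequality gives $\bar p(-h)\ge\frac34$ and $\bar p(h)\le s^2/h^2\le\frac14$. Hence $\bar p(k+2h)\le\bar p(k)/3$ for all $k\ge-h$. The same argument applies to $-w$, so
\[
\Pr\bigl(|w|\ge(2j+1)h\bigr)\le2\cdot3^{-j}s^2/h^2\qquad(j\ge0).
\]
Splitting into the ranges $|w|<h$ and $(2j+1)h\le|w|<(2j+3)h$, we find
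\[
\langle w^4e^{|w|/(4h)}\rangle_\lambda\le e^{1/4}h^2s^2+2h^2s^2\sum_{j\ge0}(2j+3)^4e^{(2j+3)/4}3^{-j}\le Ch^2s^2 .
\]
This implies Eq.~\eqref{eq:w2}, because $4h\le8(1+s)$.

\section{Lower Bound for $n\le2N^2$}\label{app:lower}

We prove Proposition~\ref{prop:lower} by combining the volume comparison of Ref.~\cite{hamerly} with random rounding in the style of Maurey \cite{pisier}. Let $r=2\langle\psi\rangle_1$, which is positive and may be assumed finite. By Markov's inequality, a set of targets of measure at least $\frac14$ is programmed with $\sum_m|\psi_m|\le nr$.

For such a setting, round each $\psi_m$ independently and without bias to an adjacent multiple $k_mr$ of $r$. Then $\sum_m|k_m|\le2n$. The number of integer vectors with this property is at most $\sum_{k\in\mathbb Z^n}2^{2n-\sum_m|k_m|}=12^n$.

Each rounding has variance at most $r^2/4$. So $\E e^{ik_mrP_m}$ is a contraction that differs from $e^{i\psi_mP_m}$ by at most $r^2/8$ in trace norm. Telescoping the product gives
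\[
\E\|U(rk)-U(\psi)\|_F^2=2\,\mathrm{Re}\tr\bigl[U(\psi)^\dagger\bigl(U(\psi)-\E U(rk)\bigr)\bigr]\le nr^2/4 .
\]
These targets are therefore covered by $12^n$ Frobenius balls of radius $Nr$.

Each ball is contained in a translate of the image, under the 1-Lipschitz map $H\mapsto e^{iH}$, of a Euclidean ball of radius $\pi Nr/2$ in dimension $N^2$. Its volume is thus at most $(Cr)^{N^2}$. The volume of $U(N)$ is $(2\pi)^{N(N+1)/2}/\prod_{j<N}j!\ge N^{-N^2/2}$. Hence $\frac14\le12^{2N^2}(Cr\sqrt N)^{N^2}$, which gives $r\ge c/\sqrt N$. \qed

\end{document}
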